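# Two-Level Conflict MIR Inequalities and the Conflict Graphs on Which They Are Always Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the mixed integer set defined by one constraint $s+c\sum_{i\in N_1}x_i\ge d$ and by pairwise conflicts between binary variables. Agra, Doostmohammadi and de Souza introduced conflict MIR inequalities for this set and left its linear description open. Here a family of two-level conflict MIR inequalities, valid for every conflict graph, is introduced. Together with nonnegativity and the clique inequalities, this family describes the convex hull for every choice of $c$, $d$ and $N_1$ if and only if the conflict graph contains none of seven small graphs as an induced subgraph. The resulting class includes all split graphs. On this class, separation takes polynomial time and the description extends to several constraints with a common support. For split graphs with $d/c$ fractional, necessary and sufficient facet conditions are given. An example shows that the earlier families may contain only an exponentially small fraction of the facets.

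*Keywords:* mixed integer programming; valid inequality; convex hull; separation; conflict graph; forbidden induced subgraph

## 1. Introduction

Mixed Integer Rounding (MIR) inequalities [13] and inequalities derived from conflict graphs [3] are two standard sources of cuts for mixed integer programs. When both structures involve the same variables, new facets appear. The purpose of this paper is to find all of them for a class of conflict graphs, and to determine exactly how far the resulting description extends.

Let $G=(N,E)$ be a graph with $n$ nodes, let $N_1\subseteq N$, $N_0=N\setminus N_1$ and $c,d>0$. Write $x(S)=\sum_{i\in S}x_i$. Let $X$ be the set of points $(s,x)\in\mathbb R_+\times\{0,1\}^N$ such that

$$s+c\,x(N_1)\ge d,\qquad x_i+x_j\le 1,\ \{i,j\}\in E, \tag{1}$$

and let $P=\operatorname{conv}(X)$. Set $k=\lceil d/c\rceil$ and $r=d-c(k-1)\in(0,c]$. The MIR inequality is $s+r\,x(N_1)\ge rk$.

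Set $X$ was introduced by Agra, Doostmohammadi and de Souza [1, 2], motivated by inventory routing. They derived lifted, residual and conflict MIR inequalities, and proved that several of these define facets under sufficient conditions. They noted that a description of $P$ is unknown, and they separated their inequalities by integer programming and by heuristics.

Among related results, Qian et al. [14] describe the convex hull of the epigraph of a concave function of a linear form when the conflicts form disjoint cliques. In $X$ the corresponding function is convex. A point of $P$ amounts to a fractional colouring of $G$ whose classes contain enough nodes of $N_1$. The problem is therefore related to equitable and bounded colouring, for which formulas are known on split graphs [5]; see also [12].

The main result, Theorem 4.1, passes from sufficient conditions for individual facets to a full description. A family of valid inequalities is introduced that implies inequalities (lift 1) and (cMIR 2) of [2] on every graph. With nonnegativity and the clique inequalities, it describes $P$ for all $N_1$, $c$ and $d$ exactly when $G$ avoids seven induced subgraphs on five or six nodes. On these graphs the system implies every inequality of [2]. On other graphs, the families of [2] that are lifted over sets other than cliques are not claimed to be superseded.

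The paper is organized as follows. Section 2 gives basic results on $P$ and an exchange lemma. Section 3 introduces the inequalities and characterizes the facets for split graphs. Section 4 proves the main theorem. Section 5 treats separation, and Section 6 concludes. A graph-theoretic proof is given in the Appendix.

## 2. Basic polyhedral results

The set of neighbors of $j$ is $N(j)$, and $\alpha(S)$ is the independence number of $G[S]$. Two node sets are *complete* (*anticomplete*) to each other if all (none) of the edges between them are present. A graph is *split* if its nodes can be partitioned into a clique and an independent set. Let $w_j=1$ for $j\in N_1$ and $w_j=0$ otherwise, so that $w(I)=|I\cap N_1|$. The incidence vector of $I$ is $\chi^I$, and $a^+=\max\{a,0\}$.

For $x\ge0$, let $\omega(x)$ be the maximum of $x(K)$ over the cliques $K$ of $G$. The *clique system* is

$$x\ge 0,\qquad x(K)\le 1\ \text{ for every clique }K. \tag{2}$$

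A *decomposition of $x$ of mass $p$* is a vector $\mu\ge0$, indexed by the independent sets including $\emptyset$, with $\sum_I\mu_I=p$ and $\sum_I\mu_I\chi^I=x$. For an integer $m$, its *shortfall at level $m$* is

$$D_m(\mu)=\sum_I\mu_I\,(m-w(I))^+ .$$

**Proposition 2.1.** *A point $(s,x)$ belongs to $P$ if and only if $x$ has a decomposition $\mu$ of mass $1$ with $s\ge rD_k(\mu)+(c-r)D_{k-1}(\mu)$.*

*Proof.* The points of $X$ are the pairs $(s,\chi^I)$ with $I$ independent and $s\ge(d-c\,w(I))^+$. For every integer $t$,

$$(d-ct)^+=r(k-t)^++(c-r)(k-1-t)^+. \tag{3}$$

The statement follows by taking convex combinations. $\square$

The next lemma controls all levels at once. Its proof combines the exchange argument of Edmonds for matroid partition [7] with the quadratic objective used by Fujishige for lexicographically optimal bases [9].

Let $W$ be a finite set partitioned into *groups*. Let $J$ be a finite set of *states*, where state $j$ has a mass $y_j\ge0$, an integer height $h_j$ and a set $M_j\subseteq W$. A pair $(j,I)$ is *admissible* if $I\subseteq M_j$ and $I$ has at most one element in each group. A *filling* of $x\in\mathbb R^W_+$ is a vector $\lambda\ge0$, indexed by the admissible pairs, with

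$$\sum_I\lambda_{j,I}=y_j\quad(j\in J),\qquad \sum_{j,I}\lambda_{j,I}\chi^I=x .$$

Let $\nu_j(Z)$ be the number of groups that meet $Z\cap M_j$. If a filling exists, then

$$x(Z)\le\sum_j y_j\,\nu_j(Z)\qquad\text{for all }Z\subseteq W. \tag{4}$$

**Lemma 2.1.** *If $x$ has a filling, then there are a filling $\lambda$ and sets $Z_m\subseteq W$, with $Z_m\subseteq Z_{m-1}$, such that for every integer $m$*

$$\sum_{j,I}\lambda_{j,I}(m-h_j-|I|)^+\le\sum_j y_j\big(m-h_j-\nu_j(Z_m)\big)^+-x(W\setminus Z_m). \tag{5}$$

*Proof.* Call $h_j+|I|$ the *load* of $(j,I)$. Choose $\lambda$ to minimize $\sum\lambda_{j,I}(h_j+|I|)^2$, and call a pair *used* if $\lambda_{j,I}>0$. Fix $m$. Let $U$ be the smallest subset of $W$ such that, for every used pair $(j,I)$ and every $i\in M_j\setminus I$:

(a) if the load is less than $m$ and $(j,I+i)$ is admissible, then $i\in U$;

(b) if $u\in I\cap U$ and $(j,I-u+i)$ is admissible, then $i\in U$.

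The set $U$ grows with $m$. Put $Z_m=Z=W\setminus U$.

Suppose that a used pair of load greater than $m$ contains an element of $U$. This element is reached by one application of (a), followed by applications of (b). Perform these changes on a small mass $\varepsilon$ of each pair involved, and delete the final element from mass $\varepsilon$ of the overloaded pair. The result is again a filling. One load below $m$ rises by one, one load above $m$ falls by one, and the other loads are unchanged. This contradicts minimality.

It is now shown that every used pair satisfies

$$(m-h_j-|I|)^++|I\cap U|\le(m-h_j-\nu_j(Z))^+ .$$

Assume that the left-hand side is positive. Then the load is less than $m$, or $I$ meets $U$. In both cases the load is at most $m$, so the left-hand side equals $m-h_j-|I\cap Z|$. If the group of some $i\in Z\cap M_j$ missed $I\cap Z$, then (a) or (b) would put $i$ in $U$. Hence $\nu_j(Z)\le|I\cap Z|$, which proves the inequality. Multiplying by $\lambda_{j,I}$ and summing gives (5). $\square$

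A set $R\subseteq N$ is a *fringe* if each component $Q$ of $G[R]$ is a clique whose nodes have the same neighbors outside $R$, and these neighbors form a clique $C_Q$.

**Remark 2.1.** Lemma 2.1 is applied to a fringe as follows. Let $p\ge\omega(x)$. The states have total mass $p$, and state $j$ represents an independent set $I_j\subseteq N\setminus R$, with $h_j=w(I_j)$. Each $v\in C_Q$ occurs in states of total mass $x_v$. The set $Q\cap N_1$ is a group. It is contained in $M_j$ if $I_j$ misses $C_Q$, and it is disjoint from $M_j$ otherwise.

The states that miss $C_Q$ have mass $p-x(C_Q)\ge x(Q)$. So the group can be distributed over them, and different groups can be distributed independently within each state. In any filling, the pairs in these states that miss $Q$ have mass at least $x(Q\cap N_0)$. The nodes of $Q\cap N_0$ can be inserted there without changing any shortfall.

## 3. Valid inequalities

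### 3.1. Two-level conflict MIR inequalities

For an integer $m$, a possibly empty clique $K$, and $Z\subseteq N_1\setminus K$, define

$$\ell^m_0(x)=m-x(N_1),\qquad \ell^m_{K,Z}(x)=\sum_{j\in K}\big(m-\alpha(Z\setminus N(j))\big)x_j-x(N_1\setminus Z).$$

Let $\mathcal L_m$ be the set of these functions, and let $\psi_m(x)=\max_{K,Z}\ell^m_{K,Z}(x)$. Since $\ell^m_{\emptyset,N_1}=0$, one has $\psi_m\ge0$.

**Proposition 3.1.** *For every graph $G$, every $\ell\in\mathcal L_k$ and every $\ell'\in\mathcal L_{k-1}$, the following inequality is valid for $X$.*

$$s\ge r\,\ell(x)+(c-r)\,\ell'(x). \tag{2MIR}$$

*Proof.* Let $I$ be independent. If $I\cap K=\emptyset$, then $\ell^m_{K,Z}(\chi^I)=-|I\cap(N_1\setminus Z)|\le0$. If $I\cap K=\{j\}$, then $|I\cap Z|\le\alpha(Z\setminus N(j))$, so $\ell^m_{K,Z}(\chi^I)\le m-w(I)$. Thus every member of $\mathcal L_m$ is at most $(m-w(I))^+$ at $\chi^I$. Now apply (3). $\square$

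Inequalities (2MIR) are called *two-level conflict MIR inequalities*. The two levels may use different cliques and different sets $Z$.

Another form of these functions will be useful. For a clique $C$ and $Z\subseteq N_1\setminus C$, let

$$\Phi^m_{C,Z}(x)=\sum_{j\in C}\big(m-w_j-\alpha(Z\setminus N(j))\big)^+x_j-x\big(N_1\setminus(C\cup Z)\big). \tag{6}$$

Then $\Phi^m_{C,Z}=\ell^m_{K,Z^*}$, where $K$ consists of the nodes of $C$ with a positive coefficient in (6), and $Z^*=Z\cup((N_1\cap C)\setminus K)$.

**Remark 3.1.** The pairs $(0,0)$, $(\ell_0^k,0)$ and $(\ell_0^k,\ell_0^{k-1})$ give $s\ge0$, the MIR inequality and the first inequality of (1). For a clique $S\subseteq N_0$ and $T\subseteq N_1$, the pair $(\ell^k_0,\ell^{k-1}_{S,T})$ gives

$$s+c\,x(N_1\setminus T)+r\,x(T)\ge rk+(c-r)\sum_{j\in S}\big(k-1-\alpha(T\setminus N(j))\big)x_j .$$

This is (cMIR 2) of [2] with its largest permitted coefficients. For a clique $S$, a set $T\subseteq N_1\setminus S$ and $Z=N_1\setminus(S\cup T)$, identity (3) shows that $(\Phi^k_{S,Z},\Phi^{k-1}_{S,Z})$ gives (lift 1) of [2].

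### 3.2. Facets for split graphs

Let $N$ be partitioned into a clique $C$ and an independent set $R$. Put

$$W=N_1\cap R,\quad J=C\cup\{0\},\quad x_0=1-x(C),\quad w_0=0,\quad M_0=W,$$

and $M_j=W\setminus N(j)$ for $j\in C$. For a partition $(Z,T,U)$ of $W$, whose parts may be empty, let

$$z_j=w_j+|Z\cap M_j|,\qquad t_j=z_j+|T\cap M_j|,$$

and consider

$$s+r\,x(T)+c\,x(U)\ge\sum_{j\in J}\Big(r(k-z_j)^++(c-r)(k-1-t_j)^+\Big)x_j. \tag{7}$$

**Proposition 3.2.** *If $G$ is a split graph, then $P$ is described by (2) and (7). If $r<c$, inequality (7) defines a facet of $P$ if and only if the following conditions hold.*

*(i) Each $i\in Z$ lies in some $M_j$ with $z_j>k$.*

*(ii) Each $i\in T$ lies in some $M_j$ with $z_j<k\le t_j$.*

*(iii) Each $i\in U$ lies in some $M_j$ with $t_j\le k-2$.*

*Proof.* For $Z'\subseteq W$, let

$$g^m_{Z'}(x)=\sum_{j\in J}(m-w_j-|Z'\cap M_j|)^+x_j-x(W\setminus Z').$$

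Inequality (7) reads $s\ge r\,g^k_Z+(c-r)g^{k-1}_{Z\cup T}$.

Say that an independent set $I$ has state $j$ if $I\cap C=\{j\}$, and state $0$ if $I\cap C=\emptyset$. If $I$ has state $j$, then

$$(m-w(I))^++|I\cap(W\setminus Z')|=\max\{m-w_j-|I\cap Z'|,\ |I\cap(W\setminus Z')|\}.$$

Hence $g^m_{Z'}(\chi^I)\le(m-w(I))^+$, and (7) is valid.

Conversely, let $(s,x)$ satisfy (2) and (7). Apply Lemma 2.1 and Remark 2.1 to the fringe $R$, with states $J$ and masses $x_j$. Take $Z=Z_k$ and $Z\cup T=Z_{k-1}$. Proposition 2.1 then gives $(s,x)\in P$.

Now let $r<c$. A set $I$ yields a tight point exactly when equality holds at both levels. By the last displayed identity, the tight sets of state $j$ are characterized as follows.

- If $z_j\ge k$: $I\cap W\subseteq Z$ and $w(I)\ge k$.
- If $z_j<k$ and $t_j\ge k-1$: $Z\cap M_j\subseteq I\cap W\subseteq Z\cup T$ and $k-1\le w(I)\le k$.
- If $t_j\le k-2$: $(Z\cup T)\cap M_j\subseteq I$ and $w(I)\le k-1$.

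Every state has a tight set. Fix $i\in W$. If $j$ meets the requirement on $i$ in (i)–(iii), then two tight sets of state $j$ differ only in $i$. Otherwise $x_i$ is constant on the tight sets of state $j$.

If the condition fails for $i$, the face therefore satisfies an equation $x_i=\sum_{j\in J}\epsilon_jx_j$ with constants $\epsilon_j$. This equation does not involve $s$. Since $P$ is full-dimensional, the face is not a facet.

If all conditions hold, differences of tight incidence vectors give the unit vectors indexed by $W$. Those indexed by $R\cap N_0$ are obtained in state $0$. One tight set for each $j\in C$ supplies the remaining directions. The face thus has dimension $n$. $\square$

**Example 3.1.** Let $c=9$ and $d=14$, so that $k=2$ and $r=5$. Let $N_1=R$ be an independent set of $q$ nodes. Let $N_0=C$ be a clique with one node $j$ for each subset of $N_1$ of size one or two, with $M_j$ equal to that subset.

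Every partition with $|Z|\ge3$ satisfies (i)–(iii). Use $j=0$ for (i), $M_j=\{i,i'\}$ with $i'\in Z$ for (ii), and $M_j=\{i\}$ for (iii). So $P$ has $(1-o(1))3^q$ facets.

When $Z$, $T$ and $U$ are all nonempty, the facet has constant term zero and takes all three coefficients $0,5,9$ on $N_1$. No family of [2] has this form:

- (lift 0), (lift 1) and inequality (20) of [2] have no coefficient $5$ on $N_1$;
- (lift 2) has no coefficient $9$;
- (cMIR 1)–(cMIR 4) have no coefficient $0$ on $N_1$;
- the residual inequalities have a nonzero constant term.

Those families therefore contain only a fraction $O((2/3)^q)$ of the facets.

## 4. Complete linear description

The seven obstructions are listed below. The *A-graph* is the path $123456$ with the chord $25$.

| Graph | Description |
|---|---|
| $F_1$ | the cycle $C_5$ |
| $F_2$ | the path $P_5$, with edges $12,23,34,45$ |
| $F_3$ | the banner, with edges $12,23,34,14,15$ |
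| $F_4$ | the graph $2P_3$, with edges $12,23,45,56$ |
| $F_5$ | the graph with edges $12,23,14,24,34,45,56$ |
| $F_6$ | the complement of the path $123456$ |
| $F_7$ | the complement of the A-graph |

A graph is *$\mathcal F$-free* if it has none of these as an induced subgraph.

**Theorem 4.1.** *For a graph $G$, the following statements are equivalent.*

*(i) For every $N_1\subseteq N$ and all $c,d>0$, the polyhedron $P$ is described by (2) and (2MIR).*

*(ii) For some pair $c,d$ with $c<d<2c$ and every $N_1\subseteq N$, the polyhedron $P$ is described by (2) and (2MIR).*

*(iii) $G$ is $\mathcal F$-free.*

Each $F_i$ contains an induced $C_4$, $C_5$ or $2K_2$, so every split graph is $\mathcal F$-free. A $P_4$-free graph satisfies (i) exactly when it has no induced $F_4$. A chordal graph, and in particular an interval graph, satisfies (i) exactly when it has no induced $F_2$, $F_4$, $F_5$ or $F_7$.

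Clearly (i) implies (ii). The other two implications are proved next.

### 4.1. Necessity

*Proof that (ii) implies (iii).* Here $k=2$ and $0<r<c$. Suppose that $G$ contains an induced $F_i$, and set $x$ to zero outside it. For $F_1$, the point with value $1/2$ on the cycle and $s$ large satisfies the system but is not in $P$. For the other graphs, use the following data.

| Graph | $N_1$ | $m$ | $g(x)$ | Sets with $w(I)>m$ | Sets with $w(I)<m$ |
|---|---|---|---|---|---|
| $F_2$ | $135$ | 1 | $x_2+x_3+x_4-1$ | $135$ | $24$ |
| $F_3$ | $245$ | 2 | $x_1+x_3$ | $245$ | $13,\ 35$ |
| $F_4$ | $1346$ | 1 | $x_2+x_5-1$ | $135,\ 246$ | $25$ |
| $F_5$ | $1346$ | 1 | $x_2+x_4+x_5-1$ | $135,\ 46$ | $25$ |
| $F_6,F_7$ | $1256$ | 1 | $x_1+x_3+x_4+x_6-1$ | $12,\ 56$ | $34$ |

In each row, $g(\chi^I)\le(m-w(I))^+$ for all independent sets $I$ of $F_i$, with equality for the listed sets. Indeed, when $m=1$, the set in the last column is the only one on which $g$ is positive. In $F_3$, a set containing node $1$ has $w(I)=0$, and a set containing node $3$ has $w(I)\le1$.

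Let $x$ be the average of the incidence vectors of the listed sets. Every decomposition $\mu$ of $x$ of mass $1$ has $D_m(\mu)\ge g(x)$.

Suppose that $\ell(x)\ge g(x)$ for some $\ell\in\mathcal L_m$. Then $\ell(\chi^I)=(m-w(I))^+$ for every listed set. By the proof of Proposition 3.1, equality at a set with $w(I)>m$ forces $\ell=\ell^m_{K,Z}$ with $I\cap N_1\subseteq Z$. These sets cover $N_1$, so $Z=N_1$ and $K\subseteq N_0$.

When $m=1$, equality at the set in the last column requires one of its nodes to be adjacent to all of $N_1$. There is no such node. In $F_3$, equality at $\{3,5\}$ forces $3\in K$, and then $\ell(\chi^{\{1,3\}})=1\ne2$.

Hence $\max_{\ell\in\mathcal L_m}\ell(x)<D_m(\mu)$ for every $\mu$. At the other level in $\{1,2\}$, the corresponding weak inequality holds. By Proposition 2.1, the point $(s,x)$ with

$$s=r\max_{\ell\in\mathcal L_2}\ell(x)+(c-r)\max_{\ell'\in\mathcal L_1}\ell'(x)$$

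is not in $P$, although it satisfies (2) and (2MIR). $\square$

### 4.2. Sufficiency

The proof rests on the following structural result. Case (c) is a form of the composition of Tyshkevich [16].

**Proposition 4.1.** *Every nonempty $\mathcal F$-free graph satisfies one of the following.*

*(a) $N$ is partitioned into two nonempty sets $V_1,V_2$ that are complete to each other.*

*(b) $N$ is partitioned into two cliques $V_1,V_2$.*

*(c) $N$ is partitioned into a clique $C$, a nonempty fringe $R$, and a set $H$ that is complete to $C$ and anticomplete to $R$.*

*(d) $N$ is partitioned into a fringe $R$, a set $Y$, and nonempty sets $A_1,B_1,\dots,A_t,B_t$, with $t\ge2$. Two nodes outside $R$ are nonadjacent exactly when one lies in $A_i$ and the other in $B_i$ for some $i$. The components of $G[R]$ are divided into two parts, with node sets $R'$ and $R''$. Every $B_i$ is anticomplete to $R$, and every $A_i$ is anticomplete to $R'$ and complete to $R''$.*

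The proof is given in the Appendix.

**Proposition 4.2.** *Let $G$ be $\mathcal F$-free, $N_1\subseteq N$, $x\ge0$ and $p\ge\omega(x)$. Then $x$ has a decomposition $\mu$ of mass $p$ such that*

$$D_m(\mu)\le\max\{mp-x(N_1),\ \psi_m(x)\}\quad\text{for every integer }m. \tag{8}$$

*Proof.* The proof is by induction on $n$, and the case $n=0$ is immediate. Inequality (8) always holds for $m\le0$. Consider the four cases of Proposition 4.1.

**Case (a).** For $a=1,2$, let $\omega_a$ and $\psi^a_m$ be the values of $\omega$ and $\psi_m$ in $G[V_a]$ at the restriction of $x$. Then $\omega(x)=\omega_1+\omega_2$. Taking unions of the cliques and of the sets $Z$ shows that $\psi^1_m+\psi^2_m\le\psi_m(x)$. For $m\ge1$, put

$$\theta_a(m)=\frac{\psi^a_m+x(N_1\cap V_a)}{m}=\max_{K,Z}\Big\{x(K)+\frac1m\Big(x(Z)-\sum_{j\in K}\alpha(Z\setminus N(j))x_j\Big)\Big\},$$

where $K$ and $Z$ range within $V_a$.

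The choice $Z=\emptyset$ gives $\theta_a(m)\ge\omega_a$. Since $x(K)\le\omega_a$, the term multiplied by $1/m$ is nonnegative at every maximizer. Hence $\theta_a(m)$ is nonincreasing in $m$, and it tends to $\omega_a$.

The points $\theta(m)=(\theta_1(m),\theta_2(m))$ thus form a chain in the componentwise order. Join consecutive points by segments, add the limit point, and add a nonnegative ray at $\theta(1)$. The resulting curve contains a point $(p_1,p_2)\ge(\omega_1,\omega_2)$ with $p_1+p_2=p$. This point is comparable with every $\theta(m)$.

By induction, choose decompositions of mass $p_a$ in $G[V_a]$, and add them. If $(p_1,p_2)\ge\theta(m)$, the bounds (8) for the two parts sum to $mp-x(N_1)$. If $(p_1,p_2)\le\theta(m)$, they sum to $\psi^1_m+\psi^2_m$. So (8) holds.

**Case (b).** Let $\Gamma=(N,\bar E)$ be the bipartite complement of $G$. A decomposition of mass $p$ is determined by its values $z_e$ on the pairs $e\in\bar E$. These values are subject only to

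$$z\ge0,\qquad \sum_{e\ni v}z_e\le x_v\ \ (v\in N),\qquad z(\bar E)\ge x(N)-p .$$

This system is feasible, because $G$ is perfect and (2) describes the vertex packing polytope of a perfect graph [6].

For $m\ge2$, one has $D_m=mp-x(N_1)$. Also $D_1=p-x(N_1)+q$, where $q=\sum_{uv\in\bar E}w_uw_vz_{uv}$. Choose $z$ to minimize $q$. If $q=0$, then (8) holds, so assume $q>0$. By duality,

$$q=\max\Big\{\theta(x(N)-p)-\sum_v\pi_vx_v:\ \pi_u+\pi_v\ge\theta-w_uw_v\ (uv\in\bar E),\ \theta\ge0,\ \pi\ge0\Big\}.$$

Up to signs, the primal rows are the incidence vectors of two laminar families. The matrix is therefore totally unimodular [15]. Take an optimal vertex $(\theta,\pi)$. It is integral, and $\theta\ge1$.

Call an edge of $\Gamma$ *tight* if its dual constraint is tight. Let $S$ be the set of nodes reachable through tight edges from a node of $V_1$ with $\pi=0$. Suppose that $\pi>0$ throughout $V_2\cap S$. Then $\theta$ and the values of $\pi$ on $(V_2\cap S)\cup(V_1\setminus S)$ could all be increased, or all decreased, by a small amount. This is impossible at a vertex. So a path of tight edges joins some $u\in V_1$ to some $v\in V_2$ with $\pi_u=\pi_v=0$.

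It is claimed that $\theta=1$. This is immediate if $uv\in\bar E$, so assume otherwise. Delete from $\Gamma$ all edges between the $\Gamma$-neighbors of $u$ and the $\Gamma$-neighbors of $v$. No edge at $u$ or $v$ is deleted.

Suppose that $u$ and $v$ remain connected, and let $u=v_1,\dots,v_{2a}=v$ be a shortest remaining path. Then $a\ge3$, and the only possible chord in $\Gamma$ is $v_2v_{2a-1}$. So $v_1,\dots,v_6$ induce $F_6$ or $F_7$ in $G$, a contradiction.

Hence the tight path has an edge $u'v'$ with $uu',vv'\in\bar E$. Then $\pi_{u'}\ge\theta-w_{u'}$ and $\pi_{v'}\ge\theta-w_{v'}$. Tightness of $u'v'$ gives $\theta\le w_{u'}+w_{v'}-w_{u'}w_{v'}\le1$, which proves the claim.

Let $V_0=\{v:\pi_v=0\}$. Then $q\le x(V_0)-p$. Any two nodes of $V_0$ that are nonadjacent in $G$ both lie in $N_1$. Thus $K=V_0\cap N_0$ is a clique that is complete to $Z=V_0\cap N_1$, and

$$D_1\le x(V_0)-x(N_1)=\ell^1_{K,Z}(x).$$

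**Case (c).** Put $p_0=p-x(C)$. This is at least the weight of every clique in $H$. By induction, the restriction of $x$ to $H$ has a decomposition $\eta$ of mass $p_0$ that satisfies (8) in $G[H]$.

Apply Lemma 2.1 and Remark 2.1 with $W=N_1\cap R$. The states are the nodes $v\in C$, with masses $x_v$, and the independent sets $I$ of $G[H]$, with masses $\eta_I$. This yields a decomposition $\mu$ of $x$. Fix $m$, and write $Z=Z_m$ and $\nu=\alpha(Z)$. Then

$$D_m(\mu)\le\sum_{v\in C}\big(m-w_v-\alpha(Z\setminus N(v))\big)^+x_v-x(W\setminus Z)+D_{m-\nu}(\eta). \tag{9}$$

Suppose first that $D_{m-\nu}(\eta)\le\ell^{m-\nu}_{K',Z'}(x)$ for some $K',Z'$, with the function computed in $G[H]$. By (6), the first two terms of (9) form a function $\ell^m_{K,Z^*}$ of $G-H$, where $K\subseteq C$ and $Z\subseteq Z^*\subseteq Z\cup C$. Since $H$ is complete to $C$ and anticomplete to $R$, the right-hand side of (9) is at most $\ell^m_{K\cup K',Z^*\cup Z'}(x)$.

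Otherwise, $0<D_{m-\nu}(\eta)\le(m-\nu)p_0-x(N_1\cap H)$. Then $m-\nu\ge1$, and the positive parts in (9) can be dropped. Therefore

$$D_m(\mu)\le mp-x(N_1\cap(C\cup H))-\sum_jy_j\nu_j(Z)-x(W\setminus Z)\le mp-x(N_1),$$

where the last step uses (4).

**Case (d).** Let $A=\bigcup A_i$ and $B=\bigcup B_i$. Let $C_i$ be one of $A_i,B_i$ with the larger $x$-weight. Take $W=N_1\cap(R\cup B)$, with the groups of Remark 2.1 and the additional group $N_1\cap B$. The states are as follows.

| State | Mass | Height | $M_j$ |
|---|---|---|---|
| $v\in Y\cup A$ | $x_v$ | $w_v$ | $W\setminus N(v)$ |
| $o_i$, $1\le i\le t$ | $x(C_i)-x(A_i)$ | $0$ | $W\cap(R\cup B_i)$ |
| $o$ | $p-x(Y)-\sum_ix(C_i)$ | $0$ | $W$ |

The last mass is nonnegative, since $Y\cup\bigcup_iC_i$ is a clique. The states in $A_i\cup\{o_i\}$ have mass at least $x(B_i)$, and they admit no node of $B\setminus B_i$. So a filling exists, and every filling leaves room in these states for $B_i\cap N_0$. Lemma 2.1 therefore yields a decomposition $\mu$ of $x$ for which $D_m(\mu)$ is at most the right-hand side of (5).

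Fix $m$ and $Z=Z_m$. Put

$$\rho'=\alpha(Z\cap R'),\quad \rho''=\alpha(Z\cap R''),\quad \gamma=m-\rho'-\rho'',\quad L=\{i:Z\cap B_i\ne\emptyset\}.$$

Write $[\cdot]$ for the indicator of a statement. The numbers $\beta_j=m-h_j-\nu_j(Z)$ satisfy

$$\beta_v\ge\gamma-1\ \ (v\in Y),\qquad \beta_v=\gamma+\rho''-w_v-[i\in L]\ \ (v\in A_i),$$

$$\beta_{o_i}=\gamma-[i\in L],\qquad \beta_o=\gamma-[L\ne\emptyset].$$

If $\gamma\le0$, the states $o_i$ and $o$ contribute nothing. The right-hand side of (5) is then $\Phi^m_{Y\cup A,Z}(x)\le\psi_m(x)$.

If every $\beta_j\ge0$, the right-hand side is at most $mp-x(N_1)$ by (4).

In the remaining case, $\gamma=1$, $\rho''=0$ and $L\ne\emptyset$. State $o$ contributes nothing, and neither do the states in $A_i\cup\{o_i\}$ with $i\in L$. The right-hand side equals

$$\sum_{v\in Y}\beta_v^+x_v+\sum_{i\notin L}\big(x(C_i)-x(A_i\cap N_1)\big)-x(W\setminus Z). \tag{10}$$

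Let $C=Y\cup\bigcup_{i\notin L}C_i$ and $Z'=Z\cup\bigcup_{i\in L}(A_i\cap N_1)$. Then $C$ is a clique disjoint from $Z'$. For $v\in Y$, one has $\alpha(Z'\setminus N(v))=\nu_v(Z)$. For $v\in C\setminus Y$, one has $\alpha(Z'\setminus N(v))=\rho'=m-1$. Hence (10) equals $\Phi^m_{C,Z'}(x)\le\psi_m(x)$. $\square$

*Proof that (iii) implies (i).* The system is valid by Proposition 3.1. Let $(s,x)$ satisfy it, and take $\mu$ from Proposition 4.2 with $p=1$. Then $D_m(\mu)\le\max_{\ell\in\mathcal L_m}\ell(x)$ for all $m$. So $s\ge rD_k(\mu)+(c-r)D_{k-1}(\mu)$, and $(s,x)\in P$ by Proposition 2.1. $\square$

The decomposition $\mu$ does not depend on $c$ or $d$. The same argument therefore settles a case of the multiple-constraint set proposed in the conclusion of [2].

**Corollary 4.1.** *Let $G$ be $\mathcal F$-free. Replace the single constraint by finitely many constraints $s_h+c_h\,x(N_1)\ge d_h$, $s_h\ge0$, with $c_h,d_h>0$ and the same set $N_1$. The convex hull is described by (2) and the inequalities (2MIR) of each constraint.*

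## 5. Separation

Two exact procedures are given, first for split graphs and then for the whole class.

**Proposition 5.1.** *Let $G$ be a split graph and let $x$ satisfy (2). Two minimum cut computations decide whether $(s,x)\in P$, and give a violated valid inequality otherwise.*

*Proof.* Use the notation of Section 3.2. By Proposition 3.2 and its proof, it suffices to maximize $g^m_Z(x)$ over $Z\subseteq W$ for $m=k$ and $m=k-1$. Build a network with the following arcs:

- from the source to each $j\in J$, with capacity $(m-w_j)^+x_j$;
- from $j$ to each $i\in M_j$, with capacity $x_j$;
- from each $i\in W$ to the sink, with capacity $x_i$.

Among the cuts whose sink side meets $W$ in $Z$, the least capacity is

$$\sum_{j\in J}\min\{(m-w_j)^+,|Z\cap M_j|\}\,x_j+x(W\setminus Z)=\sum_{j\in J}(m-w_j)^+x_j-g^m_Z(x).$$

A minimum cut thus gives a maximizer. The inequality $s\ge r\,g^k_Z+(c-r)g^{k-1}_{Z'}$ is valid for any two sets $Z,Z'$. $\square$

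**Proposition 5.2.** *If $G$ is $\mathcal F$-free, then $P$ has an extended formulation with $O(n^2)$ variables and constraints, which can be built in polynomial time. In particular, for rational data, optimization and separation over $P$ take polynomial time.*

*Proof.* Call $S\subseteq N$ a *cluster set* if $G[S]$ is a disjoint union of cliques. There is a list of at most $\max\{n,1\}$ cluster sets such that every independent set lies in one of them. It is built by induction from Proposition 4.1.

- In case (a), combine the two lists.
- In case (b), with $V_2\neq\emptyset$, take $V_2$ and the sets $N\setminus N(v)$ for $v\in V_1$.
- In case (c), take $N\setminus N(v)$ for $v\in C$, and $R\cup S$ for each $S$ in the list of $G[H]$.
- In case (d), take $R\cup B$ and the sets $N\setminus N(v)$ for $v\in Y\cup A$.

The partitions can be found in polynomial time by following the Appendix.

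For a cluster set $S$, apply Lemma 2.1 and Remark 2.1 to $G[S]$ with a single state of mass $1$. By (4), the resulting decomposition has $D_m\le(m-x(N_1))^+$. Hence the face of $P$ on which $x$ vanishes outside $S$ is described by nonnegativity, the clique inequalities of the components, the first inequality of (1), and the MIR inequality.

These faces have the same recession cone, and $P$ is the convex hull of their union. The disjunctive formulation of Balas [4] for this convex hull has size $O(n^2)$. $\square$

## 6. Conclusion

Two-level conflict MIR inequalities were introduced. With the clique system, they describe $P$ for all data exactly when the conflict graph avoids seven induced subgraphs. On these graphs, separation is polynomial and constraints with a common support can be treated one at a time.

The characterization concerns all sets $N_1$ at once. For a particular $N_1$, the system may also be complete on other graphs, and these pairs $(G,N_1)$ are not classified here. Constraints with different supports or unequal coefficients remain open, and the computational effect of the new cuts has not been tested.

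## Appendix

*Proof of Proposition 4.1.* All subgraphs below are induced. A *module* is a node set to which every outside node is complete or anticomplete. A graph is *prime* if its only nonempty modules are the singletons and the whole node set. A node is *simplicial* if its neighbors form a clique.

The *house* is the complement of $P_5$. The *hammer*, the complement of $F_3$, is a triangle with a pendant path of two edges. The *domino* is a 6-cycle with one chord joining opposite nodes. Three known results are used.

- If a graph with at least two nodes and its complement are both connected, its maximal proper modules partition the nodes. One node from each module induces a prime graph with at least four nodes [10].
- A prime graph containing $C_4$ contains a house, an A-graph or a domino [11].
- A graph with no $C_4$, $C_5$ or $2K_2$ is split [8].

A single node satisfies (b). If the complement $\Gamma$ of $G$ is disconnected, then (a) holds. If $G$ is disconnected, at most one component is not a clique, since $F_4$ is excluded. Then (c) holds with $C=\emptyset$.

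Assume therefore that $G$ and $\Gamma$ are connected. Let $G^*$ be the prime graph of representatives, with complement $\Gamma^*$. The graph $\Gamma$ contains no $C_5$, house, hammer, $P_6$ or A-graph.

**Step 1.** *If a node $u$ has two adjacent neighbors on an induced path $v_1\dots v_5$ of $\Gamma$ not containing $u$, then its neighbors on the path are $v_2,v_3,v_4$ or all five nodes.*

If $u$ is adjacent to the first two nodes of an induced $P_4$, it is adjacent to the third; otherwise a house or a hammer appears. So adjacency to $v_2,v_3$ forces $v_4$, and adjacency to $v_3,v_4$ forces $v_2$. Adjacency to $v_1,v_2$ forces $v_3$ and then $v_4$. It also forces $v_5$, since otherwise $u,v_1,v_2,v_4,v_5$ induce a hammer. The edge $v_4v_5$ is symmetric.

**Step 2.** *If $\Gamma^*$ contains a $C_6$ or a domino, then (b) holds.*

Adjacency in this step refers to $\Gamma$. Let $\Delta$ be any $C_6$ or domino of $\Gamma$, with cycle $v_1\dots v_6$ and possibly the chord $v_3v_6$. Let $u\notin\Delta$.

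First, if $u$ has two adjacent neighbors in $\Delta$, then it is complete to $\Delta$. For the edge $v_1v_2$, apply Step 1 to $v_1v_2v_3v_4v_5$ and to $v_2v_1v_6v_5v_4$. By symmetry, only the edges $v_2v_3$ and $v_3v_6$ of a domino remain. Suppose that $u$ is not complete to $\Delta$.

- If $u$ is adjacent to $v_2$ and $v_3$, Step 1 shows that it is adjacent to neither $v_1$ nor $v_5$. If $u$ is not adjacent to $v_6$, then $u,v_1,v_2,v_3,v_6$ induce a house. If it is, then $u,v_1,v_2,v_3,v_5,v_6$ induce the complement of $F_5$. This excludes $v_2v_3$, and by symmetry $v_6v_1$.
- If $u$ is adjacent to $v_3$ and $v_6$, it is therefore adjacent to neither $v_1$ nor $v_2$. This again gives a house.

Second, suppose that the neighbors of $u$ in $\Delta$ form a nonempty independent set. Their indices have the same parity, since there is no $C_5$. By symmetry they lie in $\{v_1,v_3,v_5\}$. A single neighbor gives a $P_6$ or an A-graph. So $u$ is adjacent to the two cycle neighbors of one of $v_2,v_4,v_6$. Replacing that node by $u$ gives another $C_6$ or domino, which contains all neighbors of $u$ in $\Delta$.

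Start with a copy in $\Gamma^*$, and let $\mathcal D$ be the family of all copies reachable by such replacements. Consecutive copies share an edge, and no node of a copy is adjacent to the other five. By the first observation, all members of $\mathcal D$ have the same set $T$ of complete nodes.

A node outside $\bigcup\mathcal D$ with a neighbor in $\bigcup\mathcal D$ lies in $T$. Thus $\bigcup\mathcal D$ is a module. It meets six maximal proper modules, so it equals $N$, and $T=\emptyset$.

By the second observation, every edge of $\Gamma$ lies in a member of $\mathcal D$. By the first, no edge lies in a triangle. Since $\Gamma$ has no $C_5$ or $P_6$ either, it is bipartite.

**Step 3.** *In $G$, the module of a nonsimplicial node of $G^*$ is a clique. The module of a node with two adjacent non-neighbors in $G^*$ is a disjoint union of cliques.*

Let $v$ be nonsimplicial in $G^*$. The complement of the subgraph induced by its neighbors has a component with at least two nodes. This component is not a module of $G^*$. So some node $y\ne v$, nonadjacent to $v$, is adjacent to exactly one of two nonadjacent neighbors of $v$. Hence $v$ is an inner node of a $P_4$.

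By complementation, a node with two adjacent non-neighbors is an end of a $P_4$. Substituting two nonadjacent nodes for an inner node of $P_4$ gives $F_3$. Substituting $P_3$ for an end gives $F_5$. This proves the step.

By Step 2, it may now be assumed that $\Gamma^*$ has no $C_6$ or domino. By [11], it has no $C_4$.

**Step 4.** *If $\Gamma^*$ has no $P_5$, then (c) holds.*

Here $G^*$ has no house. It has no A-graph or domino either, since these contain $F_3$ and $F_2$, respectively. So $G^*$ has no $C_4$ by [11], and it is split by [8].

Choose a split partition $(C^*,S^*)$ with the clique $C^*$ as small as possible. Every $v\in C^*$ then has a neighbor $u\in S^*$. If $v$ were simplicial, $\{u,v\}$ would be a module. By Step 3, the modules of the nodes in $C^*$ are cliques. Let $C$ be their union.

Since $F_4$ is excluded, at most one node of $S^*$ has a module containing $P_3$. Let $H$ be this module, or the empty set if there is none. If such a node were nonadjacent to some $v\in C^*$, then $v$ and a neighbor of $v$ in $S^*$ would contradict Step 3. So $H$ is complete to $C$.

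The other modules of $S^*$ form a fringe $R$ that is anticomplete to $H$. It is nonempty because $\Gamma$ is connected.

**Step 5.** *If $\Gamma^*$ has an induced path $v_1\dots v_5$, then (d) holds.*

Write $\bar N$ for neighborhoods in $\Gamma^*$. Let $T^*$ be the set of nodes complete to the path, and let $R^*=\bar N(v_2)\cap\bar N(v_4)$. Then $T^*\subseteq R^*$, and $R^*$ is a clique of $\Gamma^*$ since there is no $C_4$.

Use Step 1 and the absence of $C_4$, $C_5$, $C_6$ and $P_6$. The neighbors on the path of an outside node form one of the sets $\emptyset$, $\{v_2\}$, $\{v_3\}$, $\{v_4\}$, $\{v_2,v_3,v_4\}$, or the whole path. Hence

$$\bar N(v_1)=T^*\cup\{v_2\},\qquad \bar N(v_5)=T^*\cup\{v_4\}.$$

Suppose that $v_2$ is the only neighbor on the path of an outside node $u$. The same equalities for the path $uv_2v_3v_4v_5$ give $\bar N(u)=\bar N(v_1)$, contrary to primality. By symmetry, $\{v_4\}$ does not occur either. So

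$$\bar N(v_2)=R^*\cup\{v_1\},\qquad \bar N(v_4)=R^*\cup\{v_5\}.$$

These four equalities hold for every induced $P_5$ of $\Gamma^*$, with its own sets $T^*$ and $R^*$.

Thus $\{v_1,v_2\}$ and $\{v_4,v_5\}$ are components of $\Gamma^*-R^*$. Consider another component with at least two nodes. It is not a module, so it has an edge $ab$ such that some $u\in R^*$ is adjacent to $b$ but not to $a$.

If $u\in T^*$, then $v_1,v_2,u,b,a$ induce a hammer. So $u\notin T^*$, and $v_1v_2uba$ is an induced path. The neighborhoods of $v_1$ and $v_2$ show that this path has the same sets $T^*$ and $R^*$. Therefore $\bar N(a)=T^*\cup\{b\}$ and $\bar N(b)=R^*\cup\{a\}$.

The components of $\Gamma^*-R^*$ are thus single nodes and edges $a_ib_i$, $i=1,\dots,t$, of this form, with $t\ge2$. In $G^*$, every node outside $R^*$ is adjacent to both nodes of some pair $a_i,b_i$. By Step 3, its module is a clique. Every node of $R^*$ has the adjacent non-neighbors $b_1,b_2$ in $G^*$, so its module is a disjoint union of cliques.

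Let $A_i$ and $B_i$ be the modules of $a_i$ and $b_i$. Let $Y$, $R'$ and $R''$ be the unions of the modules of the single-node components, of $T^*$, and of $R^*\setminus T^*$, respectively. The outside neighbors of $R=R'\cup R''$ lie in the clique $Y\cup\bigcup_iA_i$. So $R$ is a fringe, and (d) holds. $\square$
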